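\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bk}{\mathbf k}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}
\newcommand{\tu}{\widetilde{\mathbf u}}
\DeclareMathOperator{\sign}{sign}

\title{Low-Rank Inference from a Product of Binomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The partition function of a pairwise binary graphical model (GM) is hard to approximate in general. Park, Yang, Yun and Shin (2019) showed that it has a fully polynomial-time approximation scheme (FPTAS) when the coupling matrix has bounded rank and bounded entries. Their proof constructs a quantizer of configurations recursively, bounds its range, and derives a recurrence for the weights of its level sets. We give a proof that needs none of these steps.
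(a) We round the model once, toward zero, and solve the rounded model exactly by multiplying $n$ binomials. For every quantization interval, the resulting error and time bounds are at least as good as the original ones. The same expansion also proves the original bounds for the original algorithm.
(b) If only an FPTAS is wanted, we show that rounding can be omitted altogether. The number of arithmetic operations is then polynomial in $\log(1/\varepsilon)$ instead of $1/\varepsilon$.
\end{abstract}

\section{Introduction}
A graphical model (GM) specifies a distribution up to a normalizing constant, the partition function. Marginals and likelihoods are obtained from such constants, so one wants to know when they can be approximated efficiently. For general pairwise binary GMs this is intractable \citep{js93}, and some structure has to be assumed.

Several algorithms exploit structure in the spectrum of the coupling matrix. \citet{risteski16} uses convex hierarchies to estimate the logarithm of the partition function under low threshold rank, with an additive error that grows with the total coupling. \citet{klr22} combine the Hubbard--Stratonovich transform with Markov chains to handle a few outlying eigenvalues. That transform gives a short treatment of positive semidefinite matrices of low rank, but their running time is exponential in the magnitudes of the negative eigenvalues. \citet{yi26} gives a deterministic FPTAS without a rank assumption, for zero-field models with couplings of order $1/n$ and a subcritical top eigenvalue. On the other hand, Theorem 3 of \citet{park19} allows arbitrary fields and eigenvalues of both signs, at a cost that is polynomial in their magnitudes when the rank is fixed. None of the other results implies it, and we know of no earlier proof other than the original one.

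\medskip\noindent{\bf Contribution.}
We give a simpler proof of this theorem. The original argument defines a quantizer by recursion along a chain of subcubes. One claim tracks its drift in order to confine it to a padded box. A second claim uses a bijection between its level sets to justify a dynamic program. We instead shrink the scaled eigenvectors onto a lattice and expand one polynomial. Correctness is then the distributive law, and the running time is read from the degrees. This yields both bounds in a sharper form (Theorem \ref{thm:main}). Since our algorithm differs from the original one, we also verify the original algorithm, unchanged, by the same expansion (Theorem \ref{thm:orig}). Finally, we give an independent proof of the FPTAS that uses no quantization (Theorem \ref{thm:taylor}). No proof relies on a cited result or on either of the other two.

The idea of quantizing spectral coordinates and the error estimate by a difference of squares are due to \citet{park19}, and Section \ref{sec:round} keeps both. Rounding an instance and then solving it exactly is the classical approach to knapsack \citep{ik75}, used for counting by \citet{dyer03}. Reading a subset-sum table as a product of binomials is folklore. Section \ref{sec:noround} is in the spirit of \citet{barvinok96}, who computes permanents of fixed rank using polynomials in few variables. Taylor truncation for partition functions on the cube appears in \citet{barvinok15}, at a cost exponential in the order of truncation.

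\section{Low-Rank Inference by Rounding the Model}\label{sec:round}
We first fix notation. For $\bt\in\mathbb R^n$ and a symmetric $A\in\mathbb R^{n\times n}$, the partition function is
\[
Z=Z(\bt,A):=\sum_{\bx\in\Omega}\exp\big(\inp{\bt}{\bx}+\bx^TA\bx\big),\qquad \Omega:=\{-1,1\}^n .
\]
Let $A$ have rank $r\ge1$, nonzero eigenvalues $\lambda_1,\dots,\lambda_r$ and corresponding orthonormal eigenvectors $\mathbf v_1,\dots,\mathbf v_r$. Put $\lambda_{\max}:=\max_j|\lambda_j|$ and $\bu_j:=\sqrt{|\lambda_j|}\,\mathbf v_j$, and let $U=[u_{ji}]$ be the $r\times n$ matrix with rows $\bu_j$. The spectral theorem and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:setup}
\bx^TA\bx=q(U\bx)\quad\text{for}\quad q(\by):=\sum_{j=1}^r\sign(\lambda_j)\,y_j^2,
\qquad\text{and}\qquad \|\bu_j\|_1\le\rho_j:=\sqrt{|\lambda_j|n}.
\end{equation}
We write $\bz^{\bk}:=z_1^{k_1}\cdots z_r^{k_r}$. As in \citet{park19}, the eigenpairs are part of the input, and time counts operations on real numbers, including rounding, square roots and $\exp$.

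For any $c>0$, their theorem provides an estimate $\widehat Z$ with
\begin{equation}\label{eq:target}
\Big|\log\frac{Z}{\widehat Z}\Big|\le\frac14rc^2(n+1)^2+c(n+1)\sum_{j=1}^r\rho_j
\qquad\text{in time}\qquad
O\bigg(n2^r\prod_{j=1}^r\Big(\frac{\rho_j}c+\frac n2+1\Big)\bigg).
\end{equation}
This is the guarantee that we prove in this section.

\subsection{Overall Approach: A Nearby GM That Is Exactly Solvable}
Let $w_{ji}$ be $2u_{ji}/c$ rounded \emph{toward zero} to an integer, and define
\[
\bw_j:=[w_{ji}]_{i=1}^n,\qquad d_j:=\|\bw_j\|_1,\qquad \tu_j:=\frac c2\,\bw_j,\qquad
\widetilde A:=\sum_{j=1}^r\sign(\lambda_j)\,\tu_j\tu_j^T .
\]
In passing from $\bu_j$ to $\tu_j$, each entry moves by at most $c/2$ and does not grow in absolute value. Thus
\begin{equation}\label{eq:shrink}
\|\bu_j-\tu_j\|_1\le\frac{cn}2,\qquad \frac c2\,d_j=\|\tu_j\|_1\le\rho_j .
\end{equation}
The second inequality is the reason for rounding toward zero. The rounded projections obey the same bound as the true ones, so we need neither a padded table nor a second-order error term.

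To solve the rounded GM, we assign a binomial to each spin and multiply:
\begin{equation}\label{eq:product}
P(\bz):=\prod_{i=1}^n\bigg(\sum_{x_i=\pm1}e^{\theta_ix_i}\prod_{j=1}^rz_j^{\max(w_{ji}x_i,\,0)}\bigg)
=\sum_{\bx\in\Omega}e^{\inp{\bt}{\bx}}\prod_{j=1}^rz_j^{(d_j+\inp{\bw_j}{\bx})/2}.
\end{equation}
The equality is the distributive law together with $\max(a,0)=(|a|+a)/2$. The product is cheap to expand, while the exponents in the sum determine $\bx^T\widetilde A\bx$.

\subsection{Provable Guarantee}
Algorithm \ref{alg:main} collects these steps.

\begin{algorithm}[ht]
\caption{Inference by rounding the model}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\bt,\lambda_1,\dots,\lambda_r,\mathbf v_1,\dots,\mathbf v_r,c$
\STATE Compute all $w_{ji}$ and $\mathbf d=[d_j]_{j=1}^r$
\STATE Multiply the binomials in \eqref{eq:product} one at a time to get $P(\bz)=\sum_{\bk}P_{\bk}\bz^{\bk}$
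\STATE {\bf Output:} $\widehat Z=\sum_{\bk}P_{\bk}\exp q\big(c(\bk-\mathbf d/2)\big)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every $c>0$, Algorithm \ref{alg:main} returns $\widehat Z=Z(\bt,\widetilde A)$, and achieves
\[
\Big|\log\frac{Z}{\widehat Z}\Big|\le cn\sum_{j=1}^r\rho_j
\qquad\text{in time}\qquad
O\bigg(nr+n\prod_{j=1}^r\Big(\frac{2\rho_j}{c}+1\Big)\bigg),
\]
with an absolute implied constant. In particular, it meets both bounds in \eqref{eq:target}.
\end{theorem}

The proof is in Appendix \ref{app:main}. For $\varepsilon\in(0,1)$, the choice $c=\varepsilon/(2n\sum_j\rho_j)$ makes the error at most $\varepsilon/2$. Hence $(1-\varepsilon)Z\le\widehat Z\le(1+\varepsilon)Z$, and the time is
\[
O\Big(\big(\tfrac5\varepsilon\, r\max(\lambda_{\max},1)\big)^r\,n^{2r+1}\Big).
\]
This is the complexity obtained by \citet{park19}, with $5$ in place of $9$. Since $\lambda_{\max}\le n\max_{i,l}|A_{il}|$, we have an FPTAS for bounded rank and bounded entries. Their extension to the case where $A+D$ has low rank for a given diagonal $D$ also carries over, because $Z(\bt,A)=e^{-\operatorname{Tr}D}Z(\bt,A+D)$.

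\subsection{How to Recover the Original Algorithm}\label{sec:orig}
Algorithm 1 of \citet{park19} rounds differently. Let $\ell_j$ and $\widehat u_{ji}$ be integers nearest to $-\sum_iu_{ji}/c$ and $2u_{ji}/c$, respectively. Put
\[
\boldsymbol\ell:=[\ell_j]_{j=1}^r,\qquad \mathbf h_i:=[\widehat u_{ji}]_{j=1}^r,\qquad
b_j:=\Big\lceil\frac{\|\bu_j\|_1}c+\frac{n+1}2\Big\rceil,\qquad
\mathcal B:=\prod_{j=1}^r\{-b_j,\dots,b_j\}.
\]
That algorithm keeps a table $t$ on $\mathcal B$, initially zero except for $t(\boldsymbol\ell)=e^{-\sum_i\theta_i}$. For $i=1,\dots,n$, it sets
\begin{equation}\label{eq:update}
t(\bk)\leftarrow t(\bk)+e^{2\theta_i}\,t(\bk-\mathbf h_i)\qquad\text{simultaneously for all }\bk\in\mathcal B,
\end{equation}
reading entries outside $\mathcal B$ as zero. It returns $\widehat Z=\sum_{\bk\in\mathcal B}t(\bk)\exp q(c\bk)$. The update \eqref{eq:update} is again a multiplication by a binomial, so our argument also gives the original statement.

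\begin{theorem}[Theorem 3 of \citealp{park19}]\label{thm:orig}
For every $c>0$, the algorithm just described satisfies \eqref{eq:target}.
\end{theorem}

The proof is in Appendix \ref{app:orig}. It uses the same rounding estimate as the original proof, and the expansion replaces the recursion and the bijection.

The extra error in \eqref{eq:target} comes from this rounding rule and cannot be removed by a better analysis. Take $n=2$, $r=1$, $\lambda_1=2$, $\bu_1=(1,1)$ and $c=4$, and break ties upward. The configuration $(1,1)$ is then given the quadratic term $64$ instead of $4$. As $\theta_1=\theta_2\to\infty$, the error tends to $60$, which equals the bound in \eqref{eq:target}. On the same input, Theorem \ref{thm:main} bounds the error of Algorithm \ref{alg:main} by $16$.

\section{Low-Rank Inference without Rounding}\label{sec:noround}
Section \ref{sec:round} perturbs the model and keeps the exponential function exact. In this section we keep the model exact and approximate the exponential function.

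\subsection{Overall Approach: Eliminating Spins from a Polynomial}
Let $\mathbf a_i\in\mathbb R^r$ be the $i$-th column of $U$. Starting from a polynomial $p_0$ on $\mathbb R^r$, we sum out one spin at a time:
\begin{equation}\label{eq:elim}
p_i(\by):=e^{\theta_i}p_{i-1}(\by+\mathbf a_i)+e^{-\theta_i}p_{i-1}(\by-\mathbf a_i),\qquad i=1,\dots,n.
\end{equation}
Translation does not raise the degree, so one array of coefficients of fixed size suffices throughout. It remains to choose $p_0$ close to $e^q$ in relative error. With $L:=n\lambda_{\max}$, we take
\begin{equation}\label{eq:p0}
p_0(\by):=e^{-L}\sum_{k=0}^m\frac{(L+q(\by))^k}{k!},\qquad m:=\big\lceil3L+\log_2(1/\varepsilon)\big\rceil .
\end{equation}
The shift by $L$ makes every term nonnegative at the points $U\bx$, whatever the signs of the eigenvalues.

\subsection{Provable Guarantee}
\begin{theorem}\label{thm:taylor}
For every $\varepsilon\in(0,1)$, the number $\widehat Z:=p_n(\mathbf 0)$ satisfies $(1-\varepsilon)Z\le\widehat Z\le Z$ and can be computed in time $O\big(nr(2m+1)^{r+1}\big)$.
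\end{theorem}

The proof is in Appendix \ref{app:taylor}. For fixed $r$, the time is $O\big(n(n\lambda_{\max}+\log(2/\varepsilon))^{r+1}\big)$, so this is again an FPTAS for bounded rank and bounded entries. It is exponentially better than Section \ref{sec:round} in $\varepsilon$, but has one more power of $\lambda_{\max}$. It therefore does not imply \eqref{eq:target} for all parameters. The coefficients of $p_i$ can have both signs, and we make no claim about floating-point stability.

\section{Conclusion}
The low-rank guarantee of \citet{park19} follows, with sharper bounds, from rounding the model toward zero and multiplying $n$ binomials. The same expansion verifies their own algorithm. The FPTAS alone needs only a Taylor polynomial and the fact that translation preserves degree.

\appendix
\bigskip
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
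\emph{Output.} In \eqref{eq:product}, the exponent $\bk$ of the term indexed by $\bx$ satisfies $c(k_j-d_j/2)=\inp{\tu_j}{\bx}$. The algorithm replaces this monomial by $\exp(\bx^T\widetilde A\bx)$, so $\widehat Z=Z(\bt,\widetilde A)$.

\medskip\noindent
\emph{Error.} By \eqref{eq:setup} and \eqref{eq:shrink}, every $\bx\in\Omega$ satisfies
\[
|\bx^T(A-\widetilde A)\bx|\le\sum_{j=1}^r|\inp{\bu_j-\tu_j}{\bx}|\,|\inp{\bu_j+\tu_j}{\bx}|\le\sum_{j=1}^r\frac{cn}2\cdot2\rho_j .
\]
Corresponding terms of $Z$ and $\widehat Z$ are positive and within a factor $\exp(cn\sum_j\rho_j)$ of each other, and hence so are the sums.

\medskip\noindent
\emph{Time.} Every partial product in \eqref{eq:product} has degree at most $d_j\le2\rho_j/c$ in $z_j$. It therefore fits in a lexicographically ordered array of length $N=\prod_j(d_j+1)$. Multiplying by the next binomial adds two scaled and shifted copies of the array, which costs $O(r+N)$ including the computation of the two shifts. The rounding costs $O(nr)$, and the final sum costs $O(rN)$. As $r\le n$, the total is $O(nr+nN)$.\qed

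\section{Proof of Theorem \ref{thm:orig}}\label{app:orig}
Write $\bk(\bx):=\boldsymbol\ell+\sum_{i:x_i=1}\mathbf h_i$. The distributive law gives
\begin{equation}\label{eq:product2}
e^{-\sum_i\theta_i}\,\bz^{\boldsymbol\ell}\prod_{i=1}^n\big(1+e^{2\theta_i}\bz^{\mathbf h_i}\big)=\sum_{\bx\in\Omega}e^{\inp{\bt}{\bx}}\bz^{\bk(\bx)}.
\end{equation}
The number $ck_j(\bx)$ arises from $\inp{\bu_j}{\bx}=\big(-\sum_iu_{ji}\big)+\sum_{i:x_i=1}2u_{ji}$ by moving each of at most $n+1$ summands by at most $c/2$. Hence
\begin{equation}\label{eq:delta}
|ck_j(\bx)-\inp{\bu_j}{\bx}|\le\delta:=c(n+1)/2,\qquad\text{and so}\qquad\bk(\bx)\in\mathcal B .
\end{equation}

\noindent
\emph{Output.} The update \eqref{eq:update} multiplies $\sum_{\bk}t(\bk)\bz^{\bk}$ by the $i$-th binomial in \eqref{eq:product2} and discards exponents outside $\mathcal B$. Nothing is discarded, because every exponent of a partial product is some $\bk(\bx)$: set the remaining spins to $-1$. Thus $\widehat Z=\sum_{\bx}\exp\big(\inp{\bt}{\bx}+q(c\bk(\bx))\big)$.

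\medskip\noindent
\emph{Error.} By \eqref{eq:setup} and \eqref{eq:delta}, $|q(c\bk(\bx))-q(U\bx)|\le\sum_j\delta(2\rho_j+\delta)$. This is the error bound in \eqref{eq:target}, and it passes from the terms to the sums because the terms are positive.

\medskip\noindent
\emph{Time.} Store $t$ as a lexicographically ordered array. Since no exponent leaves $\mathcal B$, each update adds one scaled and shifted copy of it. With $O(nr)$ for the rounding and the shifts, and $O(r|\mathcal B|)$ for the final sum, the total is $O(n|\mathcal B|)$. Finally, as $r\le n$,
\[
|\mathcal B|\le\prod_{j=1}^r\Big(\frac{2\rho_j}c+n+4\Big)
\le\Big(1+\frac2n\Big)^r\prod_{j=1}^r\Big(\frac{2\rho_j}c+n+2\Big)
\le e^2\,2^r\prod_{j=1}^r\Big(\frac{\rho_j}c+\frac n2+1\Big),
\]
which gives the time bound in \eqref{eq:target}.\footnote{Claim 1 of \citet{park19} states this inequality without the factor $e^2$, overlooking the ceiling in $b_j$. For $n=r=\lambda_1=1$ and $c=2$ it would read $5\le4$. Their theorem is unaffected.}\qed

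\section{Proof of Theorem \ref{thm:taylor}}\label{app:taylor}
\emph{Output.} Unfolding \eqref{eq:elim} gives $p_n(\mathbf 0)=\sum_{\bx\in\Omega}e^{\inp{\bt}{\bx}}p_0(U\bx)$.

\medskip\noindent
\emph{Error.} For $\bx\in\Omega$, the number $s:=L+\bx^TA\bx$ lies in $[0,2L]$. Since $e^2<8$, we have $2^{-m}e^s\le\varepsilon$, and so
\[
0\le e^s-\sum_{k\le m}\frac{s^k}{k!}\le2^{-m}\sum_{k>m}\frac{(2s)^k}{k!}\le2^{-m}e^{2s}\le\varepsilon e^s .
\]
Multiplying by $e^{\inp{\bt}{\bx}-L}$ and summing over $\bx$ gives $0\le Z-\widehat Z\le\varepsilon Z$.

\medskip\noindent
\emph{Time.} Each $p_i$ has degree at most $2m$, so it fits in an array of $(2m+1)^r$ coefficients. Translating one variable means translating $(2m+1)^{r-1}$ univariate polynomials, each in $O(m^2)$ operations by Horner's rule. One step of \eqref{eq:elim} therefore costs $O(r(2m+1)^{r+1})$. The same bound covers the expansion of \eqref{eq:p0}, which takes $m$ multiplications by the $(r+1)$-term polynomial $L+q$. Summing over the $n$ steps completes the proof.\qed

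\end{document}
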